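# Logarithmic Convergence of Mean-Field Coupled LQG Teams with Common Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ linear subsystems with quadratic cost and nondegenerate Gaussian noises is considered over a fixed horizon. Each controller sees the mean-field exactly and its own state through a noisy sensor. Part of the sensor noise is common to all subsystems. We ask how much is lost because the controllers do not also exchange their past measurements. The answer depends on two ranks: the number $r$ of needed coordinates of the common noise that the mean-field does not reveal by itself, and the number $s$ of spare control directions. For every model with two control stages, the loss is $O(1/n)$ if $r=0$, of order $n^{-1/2}$ if $0<r\le s$, and $(\log n)^{-\min\{s,2\}+o(1)}$ if $r>s$. When $r>s\ge1$, linear strategies remain suboptimal by a constant as $n\to\infty$. For longer horizons we prove upper and lower bounds of the same form, with possibly different ranks. They match at every horizon in a time-invariant example.

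## I. Introduction

### A. Motivation and literature overview

Arabneydi and Mahajan [1] showed that if the controllers of a mean-field coupled LQG system observe their local states perfectly, then sharing the mean-field is as good as sharing everything. They remark that this survives correlation of the process noises across subsystems. In their noisy observation model, the sensor noises are independent. What happens when the *sensor* noises are correlated?

A common sensor error does not average out, and no controller can identify it alone. It does enter the actions, however, and hence the next mean-field. The mean-field thus becomes a channel through which the controllers may try to pool their measurements. We ask how well this channel substitutes for an actual exchange of past measurements.

The closest precedent is due to Bismut [2] and Sandell and Athans [3]. If all individual actions are observed without noise, measurements can be hidden in their low-order digits, and the cost of one-step delayed sharing is approached arbitrarily well. Here only the average action is seen, and it is corrupted by process noise.

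Linear strategies are asymptotically optimal in the standard mean-field LQG team [4]. With independent noises, they are exactly optimal when the average *measurement* is shared [5]. Mean-field control with a common hidden state is studied in [6]. That signaling can favor nonlinear strategies goes back to Witsenhausen [7], and the parameters for which it does so in his example are determined in [8]. In statistics, Lee, Barnes and Özgür [9] estimate a Gaussian mean from noisy sums of messages. Their analog schemes need at least as many sums as unknowns, and their channel noise does not grow with $n$. To our knowledge, the logarithmic rates below have not appeared in these literatures.

### B. Contributions and salient features of the results

***The optimal cost of a finite-horizon mean-field LQG team can converge logarithmically in the number of subsystems.*** The lower bounds hold for all measurable strategies, identical or not. The reason is that the average action, as a function of the common noise, is a Gaussian smoothing of the control laws. At noise level $n^{-1/2}$ it is indistinguishable from a polynomial of degree $O(\log n)$.

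***For two control stages we find the exact exponent.*** If there are too few spare directions, one of them gives $(\log n)^{-1+o(1)}$ and two give $(\log n)^{-2+o(1)}$. Further directions leave the exponent unchanged until there are enough for linear signaling. This rests on bounds, sharp up to logarithms, for reconstructing a point from a polynomial image of lower dimension.

***In the logarithmic regime, linear strategies are not even asymptotically optimal.***

## II. Problem formulation and the main results

### A. Notation

For $\mathbf x=(x^1,\dots,x^n)$, write $\langle\mathbf x\rangle=\frac1n\sum_i x^i$ and $\bar x^i=x^i-\langle\mathbf x\rangle$. We write $|x|_H^2=x^\top Hx$. The pseudoinverse of $A$ is $A^+$, and $[A;B]$ and $[A,B]$ denote vertical and horizontal stacking. Positive constants $c,C$ may change from line to line. They depend on the model and the horizon, but never on $n$ or the strategy.

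### B. Model and problem formulation

*1) System dynamics.* There are $n\ge2$ subsystems and the horizon is $T\ge3$. With $Z_t=\langle\mathbf X_t\rangle$,
$$X^i_{t+1}=A_tX^i_t+B_tU^i_t+D_tZ_t+W^i_t .$$

*2) Cost.* For $Q_t,P_t\succeq0$ and $R_t\succ0$, a strategy $\mathbf g$ costs
$$J(\mathbf g)=\mathbb E\sum_{t=1}^T\Big[\frac1n\sum_{i=1}^n\big(|X^i_t|_{Q_t}^2+|U^i_t|^2_{R_t}\big)+|Z_t|^2_{P_t}\Big].$$
The action at time $T$ is useless, so $T=3$ means two control stages.

*3) Observation model and information structure.* Controller $i$ measures
$$Y^i_t=C^x_tX^i_t+C^z_tZ_t+E\Theta_t+V^i_t .$$
The variables $X^i_1\sim\mathcal N(0,\Sigma_X)$, $W^i_t\sim\mathcal N(0,\Sigma_W)$, $V^i_t\sim\mathcal N(0,\Sigma_V)$ and $\Theta_t\sim\mathcal N(0,I_k)$ are all independent. We assume $\Sigma_W\succ0$ and $\Sigma_V\succ0$ throughout. The case $E=0$ is the noisy model of [1].

Under *mean-field sharing*, $U^i_t=g^i_t(Y^i_{1:t},U^i_{1:t-1},Z_{1:t})$ with $g^i_t$ Borel. Under *delayed sharing*, $U^i_t$ may also depend on $\mathbf Y_{1:t-1}$, and hence on $\mathbf U_{1:t-1}$.

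*4) The optimization problem.* Let $J^*_n$ and $J^d_n$ be the infimal costs under these two structures. Let $J^{\rm lin}_n$ be the infimum over affine strategies with mean-field sharing.

**Problem 1.** Find the order of the loss $\Delta_n=J_n^*-J^d_n\ge0$.

### C. The main results

Starting from $M^x_{T+1}=0$, define
$$H^x_t=R_t+B_t^\top M^x_{t+1}B_t,\qquad K^x_t=-(H^x_t)^{-1}B_t^\top M^x_{t+1}A_t,$$
$$M^x_t=Q_t+A_t^\top M^x_{t+1}A_t-(K^x_t)^\top H^x_tK^x_t .$$
Define $H^z_t,K^z_t,M^z_t$ likewise, with $A_t+D_t$ and $Q_t+P_t$ in place of $A_t$ and $Q_t$. Starting from $S_1=\Sigma_X$, define
$$\Upsilon_t=C^x_tS_t(C^x_t)^\top+\Sigma_V,\qquad K^F_t=A_tS_t(C^x_t)^\top\Upsilon_t^{-1},$$
$$S_{t+1}=A_tS_tA_t^\top+\Sigma_W-K^F_t\Upsilon_t(K^F_t)^\top .$$
These are the three Riccati equations of [1]. Let $L_{t,n}$ be the solution $L$ of
$$\Big(1-\frac1n\Big)H^x_t\big(L\Upsilon_t-K^x_tS_t(C^x_t)^\top\big)+H^z_tL\Big(EE^\top+\frac{\Sigma_V}n\Big)=0. \tag{1}$$
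The linear operator acting on $L$ is positive definite, also at $n=\infty$. Hence $L_{t,n}=L_t+O(1/n)$, where $L_t=L_{t,\infty}$.

*1) Delayed sharing.* The first result makes the classical one-step delay solution [3] explicit for this model.

**Theorem 1.** *Under delayed sharing, an optimal strategy is*
$$U^i_t=K^z_tZ_t+K^x_t\check X^i_t+L_{t,n}\nu^i_t,\qquad \nu^i_t=Y^i_t-C^x_t(\check X^i_t+Z_t)-C^z_tZ_t, \tag{2}$$
*where $\check X^i_1=0$ and $\check X^i_{t+1}=A_t\check X^i_t+B_t\bar U^i_t+K^F_t(\bar Y^i_t-C^x_t\check X^i_t)$. Moreover, $J^d_n=J^d_\infty+O(1/n)$ for a constant $J^d_\infty$.*

**Remark 1.** We do not use [1, Theorem 2], which is not exact for finite $n$. The proof of Theorem 1 also covers $T=2$, where the two information structures are equivalent. For $E=0$, the certainty-equivalent gain $L$ then solves (1) only if $(H^z_1-H^x_1)L=0$.

*2) Mean-field sharing.* Put $F_t=K^x_t-L_tC^x_t$ and $\Psi_t=A_t-K^F_tC^x_t$. For $t\le T-2$ and $\tau>t$, define
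$$\Lambda_t=B_tL_tE,\qquad N_{\tau,t}=F_\tau\Psi_{\tau-1}\cdots\Psi_{t+1}K^F_tE,\qquad N_t=N_{t+1,t}=F_{t+1}K_t^FE.$$
Here $\Lambda_t\Theta_t$ is the part of the common noise that law (2) passes into $Z_{t+1}$ for large $n$, and $N_{\tau,t}\Theta_t$ is the part needed at time $\tau$. The numbers of *missing coordinates* and *spare directions* are
$$r_t=\operatorname{rank}[\Lambda_t;N_t]-\operatorname{rank}\Lambda_t,\qquad s_t=\operatorname{rank}B_t-\operatorname{rank}\Lambda_t .$$
Define $r'_t$ like $r_t$, with $N'_t=[N_{t+1,t};\dots;N_{T-1,t}]$ in place of $N_t$. Put $s'_1=s_1$, and $s'_t=\operatorname{rank}B_t-\operatorname{rank}[\Lambda_t,B_tF_t]$ for $t\ge2$. Finally, define the following rates.

| Case | $\underline\rho_n(r,s)$ | $\overline\rho_n(r,s)$ |
|---|---|---|
| $r=0$ | $0$ | $n^{-1}$ |
| $0<r\le s$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $r>s\ge2$ | $(\log n)^{-2}$ | $(\log n)^{-2}(\log\log n)^{14}$ |
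| $r>s=1$ | $(\log n)^{-1}(\log\log n)^{-5}$ | $(\log n)^{-1}(\log\log n)^{8}$ |
| $r>s=0$ | $1$ | $1$ |

**Theorem 2.** *For all sufficiently large $n$,*
$$c\max_{t\le T-2}\underline\rho_n(r_t,s_t)\le\Delta_n\le C\max_{t\le T-2}\overline\rho_n(r'_t,s'_t).$$
*The upper bound is achieved by identical control laws.*

**Theorem 3.** *If $r_t>s_t$ for some $t\le T-2$, then $J^{\rm lin}_n-J^d_n\ge c$ for all sufficiently large $n$.*

**Corollary 1.** *Suppose $(r_t,s_t)=(r'_t,s'_t)=(r,s)$ for all $t\le T-2$, as is automatic when $T=3$. Then*
$$\Delta_n=\begin{cases}O(1/n),&r=0,\\ \Theta(n^{-1/2}),&0<r\le s,\\ (\log n)^{-\min\{s,2\}+o(1)},&r>s.\end{cases}$$
*If moreover $r>s\ge1$, then $J_n^*\to J^d_\infty$ at this logarithmic rate, and $\liminf_n(J_n^{\rm lin}-J^*_n)>0$.*

## III. Proof of the main results

We first solve the delayed sharing problem and express the excess cost of any strategy as a distance from an ideal action. We then study polynomial encoders. The last two subsections turn a good encoder into a good strategy, and conversely.

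### A. The auxiliary system

Fix a delayed sharing strategy of finite cost. Its actions are square integrable because $R_t\succ0$. Consider the predictor that knows the past common noise: $\hat X^i_1=0$ and
$$\hat X^i_{t+1}=A_t\hat X^i_t+B_tU^i_t+D_tZ_t+K^F_t(Y^i_t-C^x_t\hat X^i_t-C^z_tZ_t-E\Theta_t). \tag{3}$$
Then $\xi^i_t=X^i_t-\hat X^i_t$ and $\iota^i_t=C^x_t\xi^i_t+V^i_t$ are the error and innovation of a standard Kalman predictor. They do not depend on the strategy or on $\Theta$, and they are i.i.d. across $i$. The error $\xi^i_t$ has covariance $S_t$ and is independent of $\iota^i_{1:t-1}$. Subtracting averages in (3) gives
$$\check X^i_t=\hat X^i_t-\langle\hat{\mathbf X}_t\rangle,\qquad \nu^i_t=C^x_t\bar\xi^i_t+E\Theta_t+V^i_t .$$

*Proof of Theorem 1.* Let $\|\mathbf u\|_t^2=\frac1n\sum_i|\bar u^i|^2_{H^x_t}+|\langle\mathbf u\rangle|^2_{H^z_t}$. Split the cost into deviations and averages as in [1], and complete squares in each part. This gives
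$$J(\mathbf g)=J^f_n+\sum_t\mathbb E\|\mathbf e_t\|_t^2,\qquad e^i_t=U^i_t-K^x_t\bar X^i_t-K^z_tZ_t,$$
where $J^f_n$ is independent of the strategy and affine in $1/n$.

Let $\mathring\varepsilon^i_t$ be $U^i_t$ minus the action prescribed in (2). Then $e^i_t=\mathring\varepsilon^i_t+\alpha^i_t$, where $\alpha^i_t=L_{t,n}\nu^i_t-K^x_t\bar\xi^i_t$ does not depend on the strategy. The cross term in $\|\mathbf e_t\|_t^2$ is $\frac2n\sum_i(\mathring\varepsilon^i_t)^\top\gamma^i_t$, with $\gamma^i_t=H^x_t\bar\alpha^i_t+H^z_t\langle\boldsymbol\alpha_t\rangle$.

Let $\mathcal H_t$ be generated by $\boldsymbol\iota_{1:t-1}$, $\Theta_{1:t-1}$ and $\langle\boldsymbol\xi_1\rangle,\dots,\langle\boldsymbol\xi_t\rangle$. By induction, $\hat{\mathbf X}_t$, $Z_{1:t}$ and $\mathbf Y_{1:t-1}$ are $\mathcal H_t$-measurable. Thus $\mathring\varepsilon^i_t$ is a function of $(\mathcal H_t,\nu^i_t)$.

Deviations are uncorrelated with averages, so the Gaussian pair $(\gamma^i_t,\nu^i_t)$ is independent of $\mathcal H_t$. Also, $\operatorname{Cov}(\gamma^i_t,\nu^i_t)$ is the left side of (1), which is zero. The cross term therefore has mean zero, and
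$$J(\mathbf g)=J^f_n+\sum_t\mathbb E\|\boldsymbol\alpha_t\|_t^2+\sum_t\mathbb E\|\mathring{\boldsymbol\varepsilon}_t\|_t^2. \tag{4}$$
Law (2) makes the last sum vanish. The other terms are polynomials in $1/n$ and the entries of $L_{t,n}$. ∎

Now define
$$\varepsilon^i_t=U^i_t-\big[K^z_tZ_t+K^x_t(\hat X^i_t-Z_t)+L_t(Y^i_t-C^x_t\hat X^i_t-C^z_tZ_t)\big] \tag{5}$$
and $\mathcal E=\frac1n+\frac1n\sum_{i,t}\mathbb E|\varepsilon^i_t|^2$. The difference
$$\varepsilon^i_t-\mathring\varepsilon^i_t=F_t\langle\boldsymbol\xi_t\rangle+(L_{t,n}-L_t)\nu^i_t$$
has second moment $O(1/n)$. So (4) gives
$$c\,\mathcal E\le J(\mathbf g)-J^d_n+\tfrac1n\le C\,\mathcal E. \tag{6}$$

### B. Polynomial encoders

The first lemma is a smoothed form of digit interleaving [10]. It uses the familiar device of randomly shifted dyadic grids [11].

**Lemma 1.** *Let $\theta\sim\mathcal N(0,I_m)$ and $s\in\{1,2\}$. Let $\delta>0$ be small and $\lambda=\log(1/\delta)$. There exist a polynomial map $p:\mathbb R^m\to\mathbb R^s$ of degree at most $d=\lceil C\lambda^4/\delta\rceil$, a number $\eta\ge e^{-C\lambda^2}$, and a decoder $G$ with $|G|\le C\lambda$, such that $|p(w)|\le(C+C|w|)^d$ on $\mathbb C^m$ and*
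$$\mathbb E\sup_{|z|\le\eta}|\theta-G(p(\theta)+z)|^2\le C\lambda^2\delta^s .$$

*Proof.* Put $j_0=\lceil\log_2(1/\delta)\rceil$, $\beta=\delta^{m+3}$, $\eta=\beta^{j_0+1}$ and $\mathcal K=[-\lambda,\lambda]^m$. We construct the $s$ coordinates independently at random.

*Encoder.* Shift the dyadic grids by a uniform vector in $[0,1]^m$. Give each cube of level $j$ (side $2^{-j}$), $0\le j\le j_0$, an independent uniform label in $[0,1]$. For a cube $\mathcal Q$ of level $j$, let $v(\mathcal Q)=\sum_{l\le j}\beta^la_l$, where $a_l$ is the label of the level-$l$ cube containing $\mathcal Q$.

Let $f=v(\mathcal Q)$ on each cube $\mathcal Q$ of level $j_0$, so that $0\le f\le2$. Let $f_\sigma$ be the convolution of $f$ with $\mathcal N(0,\sigma^2I)$. Take $\sigma=\delta/(C\lambda)$ with $C$ so large that $4me^{-\delta^2/2\sigma^2}\le\eta$.

The function $f_\sigma$ is entire, with $|f_\sigma(w)|\le2e^{|\operatorname{Im}w|^2/2\sigma^2}$. It is thus bounded by a constant on the product of the Bernstein ellipses of $[-\lambda,\lambda]$ with parameter $1+\sigma/\lambda$. Its Chebyshev coefficient of multi-index $\alpha$ on $\mathcal K$ is therefore at most $C(1+\sigma/\lambda)^{-|\alpha|}$. Truncation at total degree $d$ has error at most
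$$C(\lambda/\sigma)^me^{-d\sigma/4\lambda}\le\eta\quad\text{on }\mathcal K.$$
This truncation is the coordinate of $p$. The growth bound follows from the bound $(1+2|w|)^l$ for the Chebyshev polynomial of degree $l$.

*Decoder.* Accept a level-$j$ cube $\mathcal Q$ that meets $\mathcal K$ if the corresponding received coordinate is within $5\beta^{j+1}$ of $v(\mathcal Q)$. Output the center of a smallest accepted cube over all $s$ grids, or $0$ if there is none.

*Error.* Fix $x\in\mathcal K$. Each received coordinate is within $2\eta$ of its $f_\sigma(x)$.

Suppose $x\notin\mathcal Q$. The Gaussian centered at $x$ gives $\mathcal Q$ mass at most $1/2$. So $f_\sigma(x)-v(\mathcal Q)$ is affine in the label of $\mathcal Q$, with slope at least $\beta^j/2$ in magnitude. Acceptance requires $|f_\sigma(x)-v(\mathcal Q)|\le7\beta^{j+1}$, which has probability at most $28\beta$. There are at most $C(\lambda/\delta)^m$ cubes. Hence, outside an event of probability $C\lambda^m\delta^3$, every accepted cube contains $x$, whatever $z$ is.

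Suppose instead that $x\in\mathcal Q$ is at distance at least $\delta$ from $\partial\mathcal Q$. Then $|f_\sigma(x)-v(\mathcal Q)|\le2\beta^{j+1}+\eta$, so $\mathcal Q$ is accepted. This distance condition fails at level $j$ in all $s$ grids with probability at most $(2m2^j\delta)^s$.

The expected worst-case squared error at $x$ is thus at most
$$C\lambda^2(\lambda^m\delta^3+\delta^s)+C\sum_{j\le j_0}4^{-j}(2^j\delta)^s+C\delta^2\le C\lambda^2\delta^s .$$
The event $\theta\notin\mathcal K$ contributes $o(\delta^2)$. Average over $\theta$, and fix shifts and labels that do at least as well as the average. ∎

For the converse, let $p:\mathbb R^{s+1}\to\mathbb R^s$, let $x$ be uniform on $[-3,3]^{s+1}$, and put
$$\mathcal R(p)=\inf_{G\text{ Borel}}\mathbb E\min\{1,|x-G(p(x))|^2\}.$$

**Lemma 2.** *If $s\ge1$ and $p$ is a polynomial map of degree at most $d$, where $d\ge1$, then $\mathcal R(p)\ge c/d^2$.*

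*Proof.* We integrate by parts along the fibers of $p$, in the spirit of the van Trees inequality. By Cramer's rule, there is a nonzero polynomial vector field $v$ of degree at most $sd$ with $(Dp)v=0$. For $\kappa>0$, put $w_{jl}=v_jv_l/(|v|^2+\kappa)$. On any line, $w_{jl}$ is bounded by $1$ and has $O(d)$ intervals of monotonicity. Hence $\int_{[-3,3]^{s+1}}|\partial_lw_{jl}|\le Cd$.

Fix a smooth cutoff $\chi\ge0$ supported in $(-3,3)^{s+1}$ and equal to $1$ on $[-1,1]^{s+1}$. Let $\phi(u)=\varrho\arctan(u/\varrho)$. For smooth $G$, put $u_j=x_j-G_j(p(x))$. Since $v\cdot\nabla u_j=v_j$,
$$\sum_j\int\chi\,\frac{v_j^2\,\phi'(u_j)}{|v|^2+\kappa}=-\sum_{j,l}\int\phi(u_j)\,\partial_l(\chi w_{jl})\le C\varrho d .$$
We have $\phi'>0$ everywhere, $\phi'\ge1/2$ on $[-\varrho,\varrho]$, and $v\neq0$ almost everywhere. Letting $\kappa\to0$ gives
$$\operatorname{vol}\{x\in[-1,1]^{s+1}:|x-G(p(x))|<\varrho\}\le C\varrho d .$$
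This extends to Borel $G$ by Fatou's lemma, after approximating $G$ almost everywhere under the law of $p(x)$. Take $\varrho=c/d$. ∎

For $s=1$ a stronger bound holds. The next lemma provides a long range of values through which a polynomial passes slowly. Below, $d$ is large and $\ell=\log d$.

**Lemma 3.** *Let $p$ be a real univariate polynomial of degree at most $d$. Suppose that $|p|\le1$ on a subset of $[0,1]$ of measure at least $1/16$, and that $\max_{[0,1]}|p|\ge\sqrt3$. Then there is $H\in[1/2,Cd\ell]$ such that each $h\in[H/2,H]$ is attained by $\log|p|$ at a point of $[-3,3]$ where $|(\log|p|)'|\le CHd\ell^2$.*

*Proof.* Let $z_j$ be the complex zeros of $p$. Delete from $[0,1]$ the points within $1/(100d)$ of some $\operatorname{Re}z_j$. They have measure at most $1/50$. The integral of $\sum_j|x-z_j|^{-1}$ over the rest is $O(d\ell)$. So some $x_0\in[0,1]$ has $|p(x_0)|\le1$ and $\sum_j|x_0-z_j|^{-1}\le C_0d\ell$. Factoring $p$ gives
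$$\log|p(x)|\le C_0d\ell\,|x-x_0|. \tag{7}$$

Put $u(a)=\max_{|x-x_0|\le a}\log|p(x)|$, with $x$ real. Then $u(1)\ge1/2$ and $u(2)\le2C_0d\ell$. Divide $[1,2]$ into intervals of length $\tau=1/\lceil3\ell\rceil$. Since $2^{3\ell}>4C_0d\ell$, one of them, $[a,a+\tau]$, satisfies $u(a+\tau)\le2u(a)$. Set $H=u(a)$.

Given $h\in[H/2,H]$, let $x_h$ be a point nearest to $x_0$ at which $\log|p|=h$. By (7), $H/(2C_0d\ell)\le|x_h-x_0|\le a$. Put $w=c_1H/(d\ell^2)$, with $c_1$ small enough that $w\le\min\{\tau,|x_h-x_0|\}$. Let $I$ be the interval of length $w$ that starts at $x_h$ and points toward $x_0$. Then $\log|p|\le h$ on $I$, and $\log|p|\le2H$ on $I'=[x_0-a-\tau,x_0+a+\tau]$.

Let $g_I$ be the Green function of $\mathbb C\setminus I$, namely $\log|\zeta+\sqrt{\zeta^2-1}|$ after rescaling $I$ to $[-1,1]$. The Bernstein–Walsh inequality [12] states that $|p|\le e^{d\,g_{I'}}\max_{I'}|p|$ on $\mathbb C$.

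Points of the ellipse $\{g_I\le\log2\}$ have imaginary part at most $w$ in magnitude, and real part at least $\tau/2$ inside $I'$. There $d\,g_{I'}\le Cdw/\sqrt\tau\le H$, so $\log|p|\le3H$. The maximum principle now gives
$$\log|p|\le h+3Hg_I/\log2\quad\text{in the ellipse}.$$
The circle of radius $w/(100H^2)$ about $x_h$ lies in the ellipse, and on it $g_I\le C/H$. Cauchy's estimate yields $|p'(x_h)|\le Ce^hH^2/w\le Ce^hHd\ell^2$. ∎

**Lemma 4.** *If $p:\mathbb R^2\to\mathbb R$ is a polynomial of degree at most $d$, then $\mathcal R(p)\ge c/(d\ell^5)$.*

*Proof.* We may assume that $p$ is nonconstant, so its law on $[0,1]^2$ has no atoms. An invertible affine change of $p$ does not affect $\mathcal R(p)$. Map the shorter of the two intervals between consecutive quartiles onto $[-1,1]$. Then each of $\{|p|\le1\}$ and $\{|p|\ge3\}$ occupies at least a quarter of the unit square.

The rows on which $\{|p|\le1\}$ has length at least $1/8$ have measure at least $1/8$. If half of them contain a point with $|p|\ge\sqrt3$, Lemma 3 applies on those rows. Otherwise, rows of measure at least $1/16$ lie in $\{|p|<\sqrt3\}$. Lemma 3 then applies to $p/\sqrt3$ on every column that meets $\{|p|\ge3\}$. After rescaling and exchanging coordinates if necessary, it applies to $p(\cdot,y)$ for a set of $y\in[0,1]$ of measure at least $1/16$.

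Each resulting interval $[H/2,H]$ contains one of $O(\ell)$ intervals $[2^{j/2},2^{(j+1)/2}]$. So there are one such interval $\mathcal S$ and a set $\mathcal Y$ of measure $|\mathcal Y|\ge c/\ell$ with the following property. For $y\in\mathcal Y$, the function $\log|p(\cdot,y)|$ attains every value in $\mathcal S$ at a point of $[-3,3]$ where its derivative is at most $C|\mathcal S|d\ell^2$ in magnitude. The set of all such $y$ is semialgebraic, hence measurable.

Fix a decoder $G=(G_1,G_2)$ and put $\varrho=|\mathcal Y|/8$. Let $\mathcal S^y$ consist of those $h\in\mathcal S$ for which both $G_2(e^h)$ and $G_2(-e^h)$ are farther than $\varrho$ from $y$. Each $h$ is excluded for a set of $y$ of measure at most $4\varrho$. Therefore $\int_{\mathcal Y}|\mathcal S^y|\,dy\ge|\mathcal Y||\mathcal S|/2$.

By the derivative bound, the preimage of $\mathcal S^y$ in row $y$ has length at least $|\mathcal S^y|/(C|\mathcal S|d\ell^2)$. The decoder thus errs by more than $\varrho\ge c/\ell$ on a set of area at least $c/(d\ell^3)$. ∎

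### C. The upper bound

Fix $t\le T-2$. By the definition of $s'_t$, there are matrices $\Gamma_t,\Pi_t$ with
$$\Pi_tB_t\Gamma_t=I_{s'_t},\qquad \Pi_t\Lambda_t=0,\qquad \Pi_tB_tF_t=0\ \text{ if }t\ge2 .$$
Let the $r'_t$ rows of $\Omega_t$ be an orthonormal basis for the orthogonal complement of the row space of $\Lambda_t$ in that of $[\Lambda_t;N'_t]$. The vector to be communicated is $\theta_t=\Omega_t\Theta_t\sim\mathcal N(0,I_{r'_t})$.

Let $X^{i,0}_1=X^i_1$ and $X^{i,0}_{t+1}=A_tX^{i,0}_t+W^i_t$. Controller $i$ knows $X^i_t-X^{i,0}_t$, so it can compute $C^x_tX^{i,0}_t+E\Theta_t+V^i_t$. The rows of $\Omega_t$ lie in the row space of $E$. Multiplying by $\Omega_tE^+$, the controller therefore obtains $\theta_t+\zeta^i_t$, where the $\zeta^i_t$ are centered Gaussian, i.i.d. across $i$, and independent of $\theta_t$.

*The strategy.* Controller $i$ forms a message $\mu^i_t\in\mathbb R^{s'_t}$ from $\theta_t+\zeta^i_t$. At time $t+1$, all controllers compute
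$$O_t=Z_{t+1}-(A_t+D_t+B_tK^z_t)Z_t,\qquad \hat\Theta_t=\Lambda_t^+O_t+\Omega_t^\top\hat\theta_t,$$
where $\hat\theta_t$ is decoded from $\Pi_tO_t$. Each controller runs (3) with $\hat\Theta_t$ in place of $\Theta_t$. It applies the bracketed action in (5), computed with this predictor, plus $\Gamma_t\mu^i_t$. For $t\ge T-1$, no message is sent and $\hat\Theta_t=0$.

*Its cost.* The modified predictor equals $\hat X^i_t+b_t$, where $b_1=0$ and $b_{t+1}=\Psi_tb_t+K^F_tE(\Theta_t-\hat\Theta_t)$. Consequently,
$$\varepsilon^i_t=F_tb_t+\Gamma_t\mu^i_t,\qquad F_\tau b_\tau=\sum_{t<\tau}N_{\tau,t}(\Theta_t-\hat\Theta_t)\quad(\tau\le T-1),$$
$$O_t=\Lambda_t\Theta_t+B_tF_tb_t+B_t\Gamma_t\langle\boldsymbol\mu_t\rangle+\omega_t .$$
Here $\omega_t=\langle\mathbf W_t\rangle+B_tL_t\langle\mathbf V_t\rangle-B_tF_t\langle\boldsymbol\xi_t\rangle$ has second moment $O(1/n)$. In particular,
$$\Pi_tO_t=\langle\boldsymbol\mu_t\rangle+\Pi_t\omega_t, \tag{8}$$
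so earlier decoding errors do not disturb the spare directions.

Since $N'_t=N'_t(\Lambda_t^+\Lambda_t+\Omega_t^\top\Omega_t)$, we also have
$$N'_t(\Theta_t-\hat\Theta_t)=N'_t\big[\Lambda_t^+(\Lambda_t\Theta_t-O_t)+\Omega_t^\top(\theta_t-\hat\theta_t)\big].$$
Induction on $t$, together with $F_T=0$, now gives
$$\mathcal E\le\frac Cn+C\sum_{t\le T-2}\big(\mathbb E|\mu^1_t|^2+\mathbb E|\theta_t-\hat\theta_t|^2\big). \tag{9}$$

*The messages.* If $r'_t=0$ or $s'_t=0$, send nothing and put $\hat\theta_t=0$. The summand in (9) equals $r'_t$.

If $0<r'_t\le s'_t$, send $n^{-1/4}(\theta_t+\zeta^i_t)$ in the first $r'_t$ coordinates, and decode by multiplying these coordinates of (8) by $n^{1/4}$. The summand is $O(n^{-1/2})$.

If $r'_t>s'_t\ge1$, use only $s=\min\{s'_t,2\}$ coordinates. Apply Lemma 1 with $m=r'_t$ and $\delta=(\log\log n)^6/\log n$. Then $d\log d=o(\log n)$ and $\eta=n^{-o(1)}$. As in [13], we use the unbiased estimator of a polynomial,
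$$\tilde p(y)=\mathbb E\,p(y+\sqrt{-1}\,\zeta'),$$
where $\zeta'$ is an independent copy of $\zeta^i_t$. It is real by symmetry. All nonconstant monomials in $\zeta^i_t+\sqrt{-1}\,\zeta'$ have mean zero, so $\mathbb E[\tilde p(\theta_t+\zeta^i_t)\mid\theta_t]=p(\theta_t)$. The growth bound on $p$ gives
$$\mathbb E|\tilde p(\theta_t+\zeta^i_t)|^2\le(Cd)^d\le n^{1/4}$$
for large $n$.

Send $\mu^i_t=n^{-1/4}\tilde p(\theta_t+\zeta^i_t)$ and decode $\hat\theta_t=G(n^{1/4}\Pi_tO_t)$. The message has second moment at most $n^{-1/4}$. The messages are i.i.d. given $\theta_t$, so (8) gives $\mathbb E|n^{1/4}\Pi_tO_t-p(\theta_t)|^2\le Cn^{-1/2}$. This perturbation exceeds $\eta$ with probability at most $n^{-1/3}$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\mathbb E|\theta_t-\hat\theta_t|^2\le C\lambda^2(\delta^s+n^{-1/6}).$$

In every case the summand in (9) is at most $C\overline\rho_n(r'_t,s'_t)$. With (6), this proves the upper bound of Theorem 2. ∎

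### D. The lower bounds

We shall twice use the following fact. For a loss $\varphi\in[0,1]$ and probability laws $\mathbb P,\mathbb Q$,
$$\mathbb E_{\mathbb Q}\varphi\le2\,\mathbb E_{\mathbb P}\varphi+2\int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q}\big)^2\le2\,\mathbb E_{\mathbb P}\varphi+2\,\mathrm{KL}(\mathbb P\|\mathbb Q). \tag{10}$$

Fix a mean-field sharing strategy of finite cost and a time $t\le T-2$ with $r_t>0$. By (6), it suffices to bound $\mathcal E$ from below. We may assume that $\mathcal E$ is smaller than a suitable constant. Relabel the controllers so that $\mathbb E|\varepsilon^1_{t+1}|^2\le\mathcal E$.

*Step 1: controller 1 must decode.* Let $\mathcal P$ be generated by $\mathbf X_1,\mathbf W_{1:t-1},\mathbf V_{1:t-1},\Theta_{1:t-1}$. Let $\mathcal G$ be generated by $\mathcal P$ together with $E\Theta_t+V^1_t$, $W^1_t$ and $E\Theta_{t+1}+V^1_{t+1}$. Put
$$O=\frac1{n-1}\sum_{j\ge2}\big[B_tL_t(E\Theta_t+V^j_t)+B_t\varepsilon^j_t+W^j_t\big].$$
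By (5), the $j$th summand differs from $B_tU^j_t+W^j_t$ by a $\mathcal P$-measurable term. Hence $Z_{t+1}$, $Y^1_{t+1}$ and $U^1_{t+1}$ are functions of $(\mathcal G,O)$. By (3), $\hat X^1_{t+1}+K^F_tE\Theta_t$ is $\mathcal G$-measurable. Thus $\varepsilon^1_{t+1}-N_t\Theta_t$ is a function of $(\mathcal G,O)$. In other words, $N_t\Theta_t$ can be estimated from $(\mathcal G,O)$ with mean-square error at most $\mathcal E$.

*Step 2: an analytic channel.* We can write $\varepsilon^j_t=f^j(E\Theta_t+V^j_t)$, where the function $f^j$ depends on $\mathcal P$. Let $\phi_V$ be the density of $\mathcal N(0,\Sigma_V)$, and put
$$\Phi(\theta)=\frac{1}{n-1}\sum_{j\ge2}B_t\int f^j(w)\,\phi_V(w-E\theta)\,dw .$$
Replacing the average of $B_t\varepsilon^j_t$ in $O$ by $\Phi(\Theta_t)$ gives
$$O^\circ=\Lambda_t\Theta_t+\Phi(\Theta_t)+\Xi .$$
The noise $\Xi$ is Gaussian, independent of $(\mathcal G,\Theta_t)$, and has covariance at least $\Sigma_W/n$.

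The $\varepsilon^j_t$ are independent given $(\mathcal P,\Theta_t)$, so $\mathbb E|O-O^\circ|^2\le C\mathcal E/n$. Given $(\mathcal G,\Theta_t,\mathbf V_t)$, both $O$ and $O^\circ$ are Gaussian with covariance $\Sigma_W/(n-1)$. The relative entropy between the laws of $(\mathcal G,\Theta_t,O)$ and $(\mathcal G,\Theta_t,O^\circ)$ is therefore at most $C\mathcal E$. By (10), $N_t\Theta_t$ can be estimated from $(\mathcal G,O^\circ)$ with risk at most $C\mathcal E$ for the loss $\min\{1,|\cdot|^2\}$.

Consider the $\mathcal G$-measurable event on which
$$\frac1{n-1}\sum_{j\ge2}\mathbb E\big[|\varepsilon^j_t|^2\mid\mathcal P\big]\le4\mathcal E\quad\text{and}\quad|E\Theta_t+V^1_t|\le1 .$$
By Markov's inequality and independence, it has probability at least $c$. Fix a value of the data $\mathcal G$ in this event for which the conditional risk is at most $C\mathcal E$. Since $\Sigma_V\succ0$, the conditional density of $\Theta_t$ is bounded below on each fixed bounded set.

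Let $\pi$ be the density of $\mathcal N(0,\Sigma_V+EE^\top)$. The integral $\int|\phi_V(w-E\theta)|^2/\pi(w)\,dw$ converges locally uniformly in $\theta\in\mathbb C^k$. By the Cauchy–Schwarz inequality, $\Phi$ is entire, and
$$|\Phi|+|D\Phi|\le C\sqrt{\mathcal E}\quad\text{on each fixed bounded subset of }\mathbb C^k. \tag{11}$$

*Step 3: removing the occupied directions.* Let $1\le m\le r_t$. Choose orthogonal coordinates $\theta=(a,x,b)$ as follows. The coordinate $a$ ranges over $(\ker\Lambda_t)^\perp$. The coordinate $x$ ranges over an $m$-dimensional subspace of $\ker\Lambda_t$ on which $N_t$ is injective. The coordinate $b$ ranges over the rest of $\ker\Lambda_t$.

Choose linear coordinates on the state space in which $\Lambda_t\theta=(a,0,0)$ and the range of $B_t$ consists of the first two blocks. Then $\Phi=(\Phi_1,\Phi_2,0)$, with $\Phi_2$ of dimension $s_t$. In law, $\Xi=(0,cn^{-1/2}\omega,0)+\Xi'$, where $\omega$ is standard normal and independent of $\Xi'$. Reveal $b$ and $\Xi'$ to the decoder. Its remaining observations are
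$$y=a+\Phi_1(a,x,b)\qquad\text{and}\qquad\Phi_2(a,x,b)+cn^{-1/2}\omega .$$

Take real $y,b$ with $|y|_\infty,|b|_\infty\le1$, and complex $x$ with $|x|_\infty\le20$. By (11), for small $\mathcal E$ the map $a\mapsto y-\Phi_1(a,x,b)$ is a contraction of the polydisc $|a|_\infty\le2$. Its fixed point $a(y,x,b)$ is holomorphic in $x$, real for real $x$, and within $C\sqrt{\mathcal E}$ of $y$.

The change of variables $(a,x,b)\mapsto(y,x,b)$ has Jacobian close to $1$ here. So the law of $(y,x,b)$, restricted to $|a|_\infty\le2$, dominates a constant multiple of Lebesgue measure on $\{|y|_\infty\le1,\ |x|_\infty\le3,\ |b|_\infty\le1\}$. On this set, an estimate of $N_t\theta$ with error $e$ yields an estimate of $x$ with error at most $C(|e|+\sqrt{\mathcal E})$, by substituting $y$ for $a$.

Fix values of $y,b,\Xi'$ that do at least as well as the average, and put $f(x)=\Phi_2(a(y,x,b),x,b)$. Then $f$ is holomorphic and bounded by $C\sqrt{\mathcal E}$ for $|x|_\infty<20$. For $x$ uniform on $[-3,3]^m$, some decoder $G$ satisfies
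$$\mathbb E\min\{1,|x-G(f(x)+cn^{-1/2}\omega)|^2\}\le C\mathcal E. \tag{12}$$

*Step 4: the rates.* Suppose $0<r_t\le s_t$. Take $m=1$ and $h=(n\mathcal E)^{-1/2}\le1$. Since $|f'|\le C\sqrt{\mathcal E}$ on $[-3,3]$, the Gaussian output laws at $x\in[0,1]$ and at $x+h$ overlap in mass at least $c$. The risks at these two points thus sum to at least $ch^2$. So (12) gives $\mathcal E\ge c/(n\mathcal E)$, that is, $\mathcal E\ge cn^{-1/2}$.

Suppose $r_t>s_t$, and take $m=s_t+1$. If $s_t=0$, the decoder in (12) has no input, so $\mathcal E\ge c$. Otherwise, the Taylor polynomial $p$ of $f$ of degree $d=\lceil C\log n\rceil$ is within $1/n$ of $f$ on $[-3,3]^m$. Replacing $f$ by $p$ costs relative entropy at most $C/n\le C\mathcal E$. Apply (10) and fix a value of $\omega$ to obtain
$$\mathcal R(p)\le C\mathcal E .$$
Lemmas 2 and 4 now give the remaining lower bounds of Theorem 2.

Finally, suppose $r_t>s_t$ and the strategy is affine. Then $\Phi$ is affine, and hence so is $f$. Thus $p=f$, and Lemma 2 with $d=1$ gives $\mathcal E\ge c$. The case $s_t=0$ was covered above. This proves Theorem 3. Corollary 1 follows from Theorems 1–3. ∎

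## IV. Example

Consider $n$ buildings, each with $r\ge1$ rooms. The state of a building consists of the temperature errors $a_t\in\mathbb R^r$, the current heat gains $b_t\in\mathbb R^r$, the next heat gains $f_t\in\mathbb R^r$, and the levels $z_t\in\mathbb R^s$ of $s\ge0$ devices that have no effect on comfort. The action is $(u_t,v_t)\in\mathbb R^r\times\mathbb R^s$. Apart from process noise,
$$a_{t+1}=b_t+u_t,\qquad b_{t+1}=f_t,\qquad f_{t+1}=0,\qquad z_{t+1}=v_t .$$
The cost per building is $|a_t|^2+|u_t|^2+|v_t|^2$. Take $D=P=C^z=0$ and $C^x=E=\Sigma_X=\Sigma_W=\Sigma_V=I$. The system is stable and time-invariant.

Here $H^x_t=H^z_t$, and $S_t$ is diagonal and positive definite. For $t<T$, the gain $K^x_t$ maps the state to $(-b_t/2,0)$. Equation (1) and the filter equation give
$$L_t=K^x_tS_t(S_t+2I)^{-1},\qquad F_t=2K^x_t(S_t+2I)^{-1},$$
$$K^F_t=AS_t(S_t+I)^{-1},\qquad\Psi_t=A(S_t+I)^{-1}.$$
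Up to nonzero factors, $\Lambda_t$ reads the $b$-block of $\Theta_t$ and $N_t$ reads the $f$-block. Also, $N_{\tau,t}=0$ for $\tau\ge t+2$, and $B_tF_t$ has the same range as $\Lambda_t$. Therefore $(r_t,s_t)=(r'_t,s'_t)=(r,s)$ for all $t\le T-2$, and Corollary 1 applies at every horizon $T\ge3$. With three rooms it gives the following.

| Idle devices $s$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| Loss $\Delta_n$ | $\Theta(1)$ | $(\log n)^{-1+o(1)}$ | $(\log n)^{-2+o(1)}$ | $\Theta(n^{-1/2})$ |

For $s=1$ and $s=2$, the loss of the best linear strategy stays bounded away from zero.

## V. Conclusion

With common sensor noise, the mean-field can replace the exchange of past measurements at a polynomial rate, at a logarithmic rate, or not at all. For two control stages, two ranks computed from the Riccati equations and equation (1) decide which case occurs. The logarithmic case requires a rank-deficient $\Lambda_t$, as arises with idle actuators. In that case, only nonlinear strategies attain the limiting cost.

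The results are asymptotic in $n$ at a fixed horizon, and the nonlinear strategy is not proposed for moderate populations. We have not determined the sharp powers of $\log\log n$, or a lower bound when $r=0$. For $T>3$, the exact rate remains open when the two pairs of ranks give different bounds in Theorem 2.
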